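# A Randomized Proximity Algorithm That Beats the 1/ε Cost Bound for Total-Variation Deblurring with Finitely Supported Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) deblurring loses strong convexity when the transfer function of the blur has zeros. The standard first-order bound for reaching an objective error $\varepsilon$ per pixel is then $O(1/\varepsilon)$ operations per pixel. We lower this exponent for every fixed, nonzero, finitely supported kernel. The setting is that of periodic images with $N\ge 1/\varepsilon$ pixels, with data and minimizer of bounded mean square. The regularizer is isotropic or anisotropic TV, with or without an $\ell_1$ penalty on a wavelet frame of fixed depth and filter length. Up to powers of $\log(1/\varepsilon)$, our algorithm costs $\varepsilon^{-1+1/(4d)}$ per pixel for every kernel of size $(d+1)\times(d+1)$. The cost is $\varepsilon^{-3/4}$ for uniform blurs and for almost every centrally symmetric kernel. For almost every kernel of a given size it is $\varepsilon^{-1/2}$, the first-order bound for denoising. The algorithm is randomized, and both the error and the number of exact arithmetic operations are bounded in expectation. The constants depend on the kernel and the regularizer, but not on $N$.

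**AMS subject classifications:** 68U10, 65K10, 90C25, 65T50

**Key words:** Proximity operator, image deblurring, total variation, variance reduction, preconditioning.

## 1 Introduction

The model of Rudin, Osher and Fatemi [1] restores an image by minimizing a quadratic data term plus the total variation. The objective is nonsmooth and the number $N$ of pixels is large. A natural measure of an algorithm is therefore its cost per pixel for an objective error $\varepsilon$ per pixel, uniformly in $N$.

For denoising, the data term is strongly convex, and accelerated methods cost $O(\varepsilon^{-1/2})$ per pixel [3, 4]. For deblurring, strong convexity fails at the zeros of the transfer function. Zhu, Shu and Cheng [2] restore it by adding a small quadratic term. They then extend the algorithms of [5–7] to deblurring and to the combined TV and wavelet model, inverting $A=K^TK+\alpha I$ by the fast Fourier transform (FFT). Their step size is proportional to $\alpha$. With $\alpha=\varepsilon$, the usual estimates give $O(\varepsilon^{-2})$ iterations, or $O(\varepsilon^{-1})$ after acceleration.

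Other approaches also stop at $\varepsilon^{-1}$. These include Nesterov's smoothing [8, 9] and the primal-dual method [4]. The $O(1/k^2)$ rate of [3] counts outer iterations, each of which contains a denoising problem; see also [10]. The closest work is that of Valkonen and Pock [11]. They exploit strong convexity on a subspace and obtain a mixed rate in which an $O(1/k)$ term remains. Stochastic methods have been applied to imaging [12], but subsampling the data term was found to give little gain for deblurring [13].

For anisotropic TV alone, combining [3] with the flow algorithm of [14] gives $N^{1+o(1)}\varepsilon^{-1/2}$ operations. That route relies on a network flow formulation, which is not available for isotropic TV or for TV with wavelets. For these two models, and a kernel with zeros, we know of no earlier bound linear in $N$ that improves on the exponent in $N/\varepsilon$.

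Our starting point is that the step size in [2] is governed by the *maximum* of the symbol of $A^{-1}$, while the *mean* of that symbol is much smaller. We show how to make the mean govern the cost. The contributions are as follows. They hold for periodic images and a fixed finitely supported kernel $k$, in expectation, with accuracy as defined in (2.2).

- Suppose $\{|\hat k|\le t\}$ has measure $O(t^\theta\ln(e/t))$, where $0<\theta\le1$. Then the cost is $(N+\varepsilon^{-1})\varepsilon^{-1+\theta/4}$ up to logarithms (Theorem 5.1). Every nonzero kernel satisfies this for some $\theta$. The $9\times9$ uniform blur tested in [2] satisfies it with $\theta=1$.
- Suppose $|\hat k|$ is bounded below by a multiple of the distance to a finite set. Then the cost is $(N+\varepsilon^{-1})\varepsilon^{-1/2}$ up to logarithms (Theorem 5.2). Almost every kernel satisfies this.
- Both results cover isotropic TV and the combined model of [2], for wavelet frames of fixed depth and filter length.

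The outer iteration is a known accelerated variance-reduced method [15–17]. What is new is a pairing of preconditioners with samples of pixels, for which one step costs little more than the size of the sample.

Section 2 states the model. Section 3 constructs the preconditioners, and Section 4 gives the algorithm and its implementation. Section 5 proves the two theorems. Section 6 verifies their hypotheses for classes of kernels.

## 2 Problem formulation

Images are real functions on $\Gamma=\mathbb Z_n^2$, and $N=n^2$. Fix an integer $w\ge1$, and put $\Sigma=\{-w,\dots,w\}^2$ and $\sigma=|\Sigma|$. Let
$$
(Ku)(x)=\sum_{y\in\Sigma}k(y)u(x-y),\qquad (Bu)(x)=\sum_{y\in\Sigma}\mathbf b(y)u(x-y),
$$
where $k(y)\in\mathbb R$, $\mathbf b(y)\in\mathbb R^r$ and $k\ne0$. We minimize
$$
\Phi(u)=\frac12\|Ku-f\|^2+\sum_{x\in\Gamma}\varphi_x\big((Bu)(x)\big).\tag{2.1}
$$
Each $\varphi_x:\mathbb R^r\to[0,\infty)$ is convex and $\beta$-Lipschitz, with $\varphi_x(0)=0$. We assume that the proximity operator of any positive multiple of $\varphi_x$ costs $O(1)$ operations.

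Taking $B$ to be the discrete gradient and $\varphi_x=\beta\|\cdot\|_2$ gives isotropic TV. Replacing the norm by $\|\cdot\|_1$ gives anisotropic TV. Appending the filters of a wavelet frame to $B$, with an $\ell_1$ penalty on the new components, gives the TVL1L2 model of [2].

Let $0<\varepsilon\le1/4$. A random image $\hat u$ is an *$\varepsilon$-solution* if
$$
\mathbb E\,\Phi(\hat u)\le\Phi(v)+\frac\varepsilon2\big(N+\|f\|^2+\|v\|^2\big)\quad\text{for every image }v.\tag{2.2}
$$
If $f$ and some minimizer have bounded mean square, the expected error per pixel is $O(\varepsilon)$. The standard $O(N/\varepsilon)$ bounds also depend on the norm of a minimizer.

Write $\hat k(\xi)=\sum_yk(y)e^{-i\xi\cdot y}$ for $\xi\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. We use two alternative conditions.

**(A$_\theta$)** For some $0<\theta\le1$ and $C_0$, the set $\{|\hat k|\le t\}$ has measure at most $C_0t^\theta\ln(e/t)$ for all $0<t\le1$.

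**(B)** For some finite nonempty set $Z=-Z\subset\mathbb T^2$ and some $c_0\in(0,1]$, we have $|\hat k(\xi)|\ge c_0\operatorname{dist}(\xi,Z)$ for all $\xi$.

The algorithm is given $\theta$ in the first case, and $Z,c_0$ in the second. We count exact arithmetic operations, memory accesses and draws of random numbers at unit cost. Throughout, $\ell=\ln(4/\varepsilon)$. The letter $C$ denotes constants that depend only on $w,r,k,\mathbf b,\beta$ and the data in (A$_\theta$) or (B).

Put
$$
b=\max\{w,\lceil\varepsilon^{-1/2}\rceil\},
$$
and fix a prime $p\in[6b,12b]$. We assume $n\ge8b$ until the end of Section 5, where this restriction is removed.

## 3 Proposed method under a preconditioned proximity framework

### 3.1 Proximity operator and smoothing

Let $\gamma=\varepsilon/\beta^2$, and let $\varphi_x^\gamma(s)=\min_{s'}\{\varphi_x(s')+\|s-s'\|^2/(2\gamma)\}$ be the Moreau envelope. It is convex, and
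$$
\nabla\varphi_x^\gamma=\gamma^{-1}\big(I-\operatorname{prox}_{\gamma\varphi_x}\big),\qquad 0\le\varphi_x^\gamma\le\varphi_x\le\varphi_x^\gamma+\varepsilon/2 .
$$
Define $h=\sum_{x\in\Gamma}h_x$, where
$$
h_x(u)=\frac12\big((Ku)(x)-f(x)\big)^2+\frac\varepsilon2u(x)^2+\varphi_x^\gamma\big((Bu)(x)\big).
$$
Each $h_x$ is convex and depends only on the values of $u$ on $x+\Sigma$. Its gradient costs $O(1)$ operations and is $L$-Lipschitz, with $L=C/\varepsilon$.

Let $D_h(v,u)=h(v)-h(u)-\langle\nabla h(u),v-u\rangle$ and $A=K^TK+\varepsilon I$. Every pixel lies in $\sigma$ of the sets $x+\Sigma$, so
$$
\frac12\langle v-u,A(v-u)\rangle\le D_h(v,u)\le\frac{\sigma L}2\|v-u\|^2.\tag{3.1}
$$
Let $u_\varepsilon$ minimize $h$, and put $e(u)=h(u)-h(u_\varepsilon)$.

**Lemma 3.1.** *If $\mathbb E\,e(\hat u)\le\varepsilon\,e(0)$, then $\hat u$ is an $\varepsilon$-solution.*

*Proof.* Add the inequalities $\Phi(\hat u)\le h(\hat u)+\varepsilon N/2$ and $h(u_\varepsilon)\le\Phi(v)+\varepsilon\|v\|^2/2$, and use $e(0)\le h(0)=\|f\|^2/2$. □

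### 3.2 Localization

We seek a preconditioner $P$ that dominates a multiple of $A^{-1}$ and has a small diagonal. Spectral equivalence with $A^{-1}$ is not required. We assemble $P$ from local pieces, as in additive Schwarz methods [18].

Cut $\mathbb Z_n$ into $\lfloor n/b\rfloor$ consecutive intervals with lengths in $[b,2b]$. Products of these intervals are *tiles*. Each $2\times2$ block of tiles is a *window* $W_\nu$. There are at most $N/b^2$ windows. Every pixel lies in four windows and in at most sixteen of the sets $W_\nu+\Sigma$.

Take the piecewise linear hat functions with nodes at the left endpoints of the intervals. Their tensor products $\chi_\nu\ge0$ are supported in the windows $W_\nu$ and satisfy
$$
\sum_\nu\chi_\nu=1,\qquad|\chi_\nu(x-y)-\chi_\nu(x)|\le2w/b\quad(y\in\Sigma).
$$
Let $Q=\{0,\dots,4b-1\}^2$. The map $R_\nu$ restricts an image to $W_\nu$, translates it into $Q$, and pads it with zeros. Thus $\sum_\nu R_\nu^TR_\nu=4I$. For a function $v$ on $Q$, extended by zero to $\mathbb Z^2$, put
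$$
\mathcal A(v)=\|k*v\|^2+\varepsilon\|v\|^2 .
$$

**Lemma 3.2.** *Let $P_0$ be a real symmetric matrix indexed by $Q$, and let $\kappa>0$. Suppose that*
$$
\langle v,g\rangle^2\le\kappa\,\mathcal A(v)\,\langle g,P_0g\rangle\quad\text{for all }v,g\in\mathbb R^Q.\tag{3.2}
$$
*Then $P=\sum_\nu R_\nu^TP_0R_\nu$ is positive definite, and*
$$
A\succeq\mu P^{-1},\qquad\|P\|\le4\|P_0\|,\qquad\max_xP_{xx}\le4\max_x(P_0)_{xx},
$$
*where $\mu=1/(C_1\kappa)$ and $C_1=2+128w^2\|k\|_1^2$.*

*Proof.* We have
$$
K(\chi_\nu u)(x)=\chi_\nu(x)(Ku)(x)+\sum_yk(y)\big(\chi_\nu(x-y)-\chi_\nu(x)\big)u(x-y).
$$
The last sum vanishes outside $W_\nu+\Sigma$, and its modulus is at most $(2w/b)(|k|*|u|)(x)$. Since $\sum_\nu\chi_\nu^2\le1$ and $b^{-2}\le\varepsilon$,
$$
\sum_\nu\|K(\chi_\nu u)\|^2\le2\|Ku\|^2+128w^2\|k\|_1^2\,\varepsilon\|u\|^2 .
$$
The set $W_\nu+\Sigma$ has sides at most $6b<n$, so it does not overlap itself on the torus. Hence $v_\nu=R_\nu(\chi_\nu u)$ satisfies $\sum_\nu\mathcal A(v_\nu)\le C_1\langle u,Au\rangle$.

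Now $\langle u,g\rangle=\sum_\nu\langle v_\nu,R_\nu g\rangle$. By (3.2) and Cauchy–Schwarz,
$$
\langle u,g\rangle^2\le C_1\kappa\,\langle u,Au\rangle\langle g,Pg\rangle .
$$
Taking $u=g$ shows that $P\succ0$. Taking $g=P^{-1}u$ gives $A\succeq\mu P^{-1}$. The remaining bounds hold because every pixel lies in four windows. □

Below, $\Lambda$ and $M$ denote upper bounds for $\max_xP_{xx}$ and $\|P\|$, and
$$
q(\xi)=\frac1{|\hat k(\xi)|^2+\varepsilon}.
$$

### 3.3 A Fourier preconditioner for general kernels

Assume (A$_\theta$). Let $G=\frac{2\pi}p\mathbb Z_p^2$, and let $e_\xi(x)=p^{-1}e^{i\xi\cdot x}$ for $\xi\in G$ and $x\in Q$. Define
$$
\lambda_0=\varepsilon^{-1+\theta/2},\qquad\Omega=\{\xi\in G:q(\xi)>\lambda_0\},\qquad
P_0=\lambda_0I+\sum_{\xi\in\Omega}q(\xi)\,e_\xi e_\xi^*.\tag{3.3}
$$
This matrix is real because $q$ is even.

**Proposition 3.1.** *Under* (A$_\theta$)*, the preconditioner built from (3.3) admits*
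$$
\mu=1/C_1,\qquad M=8/\varepsilon,\qquad\Lambda=C\ell\,\varepsilon^{-1+\theta/2}.
$$
*Moreover, $|\Omega|\le C\ell\,\varepsilon^{\theta/4}p^2$.*

*Proof.* For $v\in\mathbb R^Q$, the function $k*v$ is supported in a square of side at most $6b\le p$. Parseval's identity on $\mathbb Z_p^2$ gives $\mathcal A(v)=\sum_{\xi\in G}|\langle v,e_\xi\rangle|^2/q(\xi)$. Therefore
$$
\langle v,g\rangle^2\le\mathcal A(v)\sum_{\xi\in G}q(\xi)|\langle g,e_\xi\rangle|^2\le\mathcal A(v)\langle g,P_0g\rangle .
$$
Thus (3.2) holds with $\kappa=1$. Also $\|P_0\|\le\lambda_0+1/\varepsilon\le2/\varepsilon$.

Let $0<\lambda<1/\varepsilon$. If $q(\xi)>\lambda$, then $|\hat k(\xi)|<\lambda^{-1/2}$. The function $\hat k$ is Lipschitz, and $1/p\le\sqrt\varepsilon<\lambda^{-1/2}$. Hence $|\hat k|\le C\lambda^{-1/2}$ on the whole grid cell of $\xi$. The cells are disjoint and have area $(2\pi/p)^2$, so (A$_\theta$) gives
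$$
\#\{\xi\in G:q(\xi)>\lambda\}\le C\ell\,p^2\lambda^{-\theta/2}.\tag{3.4}
$$
If $C\lambda^{-1/2}>1$, this bound is trivial.

Integrating (3.4) over $0<\lambda<1/\varepsilon$ gives $p^{-2}\sum_{\xi\in G}q(\xi)\le C\ell\lambda_0$. This bounds the diagonal of $P_0$. Finally, (3.4) at $\lambda=\lambda_0$ gives $|\Omega|\le C\ell p^2\varepsilon^{\theta/2-\theta^2/4}$. The exponent is at least $\theta/4$ because $\theta\le1$. □

### 3.4 A multilevel preconditioner for isolated zeros

Assume (B), and let $J=\lceil\log_2b\rceil\ge1$. Let $\mathcal D_j$ be the partition of $\mathbb Z^2$ into dyadic squares of side $2^j$. Define
$$
P_0=\sum_{z\in Z}\sum_{j=0}^J\sum_{U\in\mathcal D_j}\phi_{z,U}\phi_{z,U}^*,\qquad\phi_{z,U}(x)=e^{iz\cdot x}\mathbf 1_U(x)\quad(x\in Q).\tag{3.5}
$$
This matrix is real because $Z=-Z$. It is a modulated, piecewise constant relative of the preconditioner of Bramble, Pasciak and Xu [19].

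**Proposition 3.2.** *Under* (B)*, the preconditioner built from (3.5) admits*
$$
\mu=\frac{c_0^2}{C_1J},\qquad M=C/\varepsilon,\qquad\Lambda=4|Z|(J+1).
$$
*In particular, $\mu^{-1}\le C\ell$ and $\Lambda\le C\ell$.*

*Proof.* Let $E_j$ be the orthogonal projection that averages over the squares of $\mathcal D_j$. Then
$$
4^j\|E_jg\|^2=\sum_{U\in\mathcal D_j}\Big|\sum_{x\in U}g(x)\Big|^2 .
$$
Consequently $\|P_0\|\le|Z|\sum_{j\le J}4^j\le C/\varepsilon$. Every diagonal entry of $P_0$ equals $|Z|(J+1)$.

The first nonzero Neumann eigenvalue of a discrete square of side $s$ is $4\sin^2(\pi/(2s))\ge4/s^2$. Hence, for complex $v\in\ell^2(\mathbb Z^2)$,
$$
\|(E_j-E_{j+1})v\|\le\|v-E_{j+1}v\|\le2^j\|\nabla v\|.
$$
Write
$$
\langle v,g\rangle=\sum_{j<J}\langle(E_j-E_{j+1})v,E_jg\rangle+\langle E_Jv,E_Jg\rangle .
$$
Since $4^{-J}\le\varepsilon$, Cauchy–Schwarz gives
$$
|\langle v,g\rangle|^2\le J\big(\|\nabla v\|^2+\varepsilon\|v\|^2\big)\sum_{j=0}^J4^j\|E_jg\|^2 .
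$$
Let $\omega(\xi)=|e^{i\xi_1}-1|^2+|e^{i\xi_2}-1|^2$ be the symbol of $-\Delta$. Choosing $v=(-\Delta+\varepsilon)^{-1}g$, and using normalized measure on $\mathbb T^2$, we get
$$
\int\frac{|\hat g|^2}{\omega+\varepsilon}\le J\sum_{j=0}^J4^j\|E_jg\|^2.\tag{3.6}
$$
Since $\omega(\xi-z)\le\operatorname{dist}(\xi,z)^2$, condition (B) implies
$$
q(\xi)\le c_0^{-2}\sum_{z\in Z}\frac1{\omega(\xi-z)+\varepsilon}.
$$
For $g\in\mathbb R^Q$, apply (3.6) to $e^{-iz\cdot x}g$ and sum over $z$. This gives $\int q|\hat g|^2\le c_0^{-2}J\langle g,P_0g\rangle$. Since $\langle v,g\rangle^2\le\mathcal A(v)\int q|\hat g|^2$, inequality (3.2) holds with $\kappa=J/c_0^2$. □

## 4 Iterative algorithm based on sampling

### 4.1 The sample and the iteration

Under (A$_\theta$), put $m=\lceil p\,\varepsilon^{\theta/4}/4\rceil$. Under (B), put $m=1$. Let $\rho=m/p$. In the two cases, respectively,
$$
\tfrac14\varepsilon^{\theta/4}\le\rho\le\tfrac12\varepsilon^{\theta/4},\qquad\text{or}\qquad\rho\le\tfrac16\sqrt\varepsilon.\tag{4.1}
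$$
A *slab* is a set
$$
\big\{x\in\mathbb Z_p^2:\ a\cdot x+c\in\{0,\dots,m-1\}\big\},\qquad a\in\mathbb Z_p^2,\quad c\in\mathbb Z_p .
$$
For $a\ne0$, it consists of $m$ parallel lines over $\mathbb Z_p$.

Identify each tile with a subset of $\mathbb Z_p^2$ by translation. For each tile independently, draw $(a,c)$ uniformly and keep the pixels that lie in the slab. Call the union of the kept pixels $S$.

**Lemma 4.1.** *The events $\{x\in S\}$ have probability $\rho$ and are pairwise independent.*

*Proof.* Different tiles are independent. For distinct $x,x'\in\mathbb Z_p^2$, the linear map $(a,c)\mapsto(a\cdot x+c,\ a\cdot x'+c)$ is onto $\mathbb Z_p^2$. Its value is therefore uniform. □

Set
$$
\tau=\min\Big\{\rho,\ \sqrt{\frac{\mu}{2\sigma LM}},\ \rho\sqrt{\frac{\mu}{2\sigma L\Lambda}}\Big\},\qquad T=\lceil3\ell/\tau\rceil.\tag{4.2}
$$
Start from $z_0=y_0=\tilde u_0=0$. For $t=0,\dots,T-1$, draw a fresh sample $S_t$ and compute
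$$
\begin{cases}
u_t=\tau z_t+\rho\,\tilde u_t+(1-\tau-\rho)y_t,\\[2pt]
\delta_t=\rho^{-1}\sum_{x\in S_t}\big(\nabla h_x(u_t)-\nabla h_x(\tilde u_t)\big),\qquad g_t=\nabla h(\tilde u_t)+\delta_t,\\[2pt]
z_{t+1}=\big(z_t+\tau u_t-\tau\mu^{-1}Pg_t\big)/(1+\tau),\\[2pt]
y_{t+1}=u_t+\tau(z_{t+1}-z_t).
\end{cases}\tag{4.3}
$$
Then, independently and with probability $\rho$, set $\tilde u_{t+1}=y_{t+1}$. We call this a *refresh*. Otherwise keep $\tilde u_{t+1}=\tilde u_t$. The output is $\hat u=\tilde u_T$.

### 4.2 Fast implementation

A direct implementation of (4.3) costs at least $N$ operations per step. We now reduce this to about $\rho N$.

We use the following standard bounds over $\mathbb C$ [20, Chs. 8–10]. Multiplying polynomials of degree at most $s$, or dividing power series to order $s$, costs $O(s\log s)$. Evaluating such a polynomial at $s$ points costs $O(s\log^2s)$. A discrete Fourier transform of any length $s$ reduces to a convolution and costs $O(s\log s)$.

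**Lemma 4.2.** *Let $H$ be a slab with $a\ne0$, and let $\Omega\subset G$. The matrix $(e^{i\xi\cdot x})_{x\in H,\,\xi\in\Omega}$ and its adjoint can be applied in $O\big((|\Omega|+mp)\log^2p\big)$ operations.*

*Proof.* Choose $x_0,x_1,x_2\in\mathbb Z_p^2$ with $x_1\ne0$ and
$$
a\cdot x_0=-c,\qquad a\cdot x_1=0,\qquad a\cdot x_2=1 .
$$
The points of $H$ are $x=x_0+jx_1+tx_2$, for $j\in\mathbb Z_p$ and $0\le t<m$. Split $\Omega$ into the classes $\Omega_s=\{\xi\in\Omega:e^{i\xi\cdot x_1}=e^{2\pi is/p}\}$. Then
$$
\sum_{\xi\in\Omega}c_\xi e^{i\xi\cdot x}=\sum_{s\in\mathbb Z_p}e^{2\pi isj/p}\sum_{\xi\in\Omega_s}c_\xi e^{i\xi\cdot x_0}\big(e^{i\xi\cdot x_2}\big)^t .
$$
For fixed $s$, the inner sums are the first $m$ Taylor coefficients of
$$
\sum_{\xi\in\Omega_s}\frac{c_\xi e^{i\xi\cdot x_0}}{1-e^{i\xi\cdot x_2}X}.
$$
Add these fractions in a balanced binary tree, and then perform one series division. This costs $O((|\Omega_s|+m)\log^2p)$. The outer sums are $m$ Fourier transforms of length $p$.

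For the adjoint, perform the $m$ Fourier transforms first. Then, for each $s$, evaluate a polynomial of degree less than $m$ at $|\Omega_s|$ points. Summing over $s$ gives the claim. □

**Proposition 4.1.** *After $CN\ell$ operations of initialization, the expected cost of one step, including a possible refresh, is at most $C\rho N\ell^3$ for (3.3) and at most $C\rho N\ell$ for (3.5).*

*Proof.* In both cases $P=\Psi\Psi^*$, where the columns of $\Psi$ have the form $R_\nu^T\phi$. For (3.3), $\phi$ ranges over the coordinate vectors multiplied by $\sqrt{\lambda_0}$ and over the vectors $\sqrt{q(\xi)}\,e_\xi$ with $\xi\in\Omega$. For (3.5), it ranges over the nonzero $\phi_{z,U}$. There are $O(N)$ columns. Applying $\Psi$ or $\Psi^*$ in full costs $CN\ell$, by FFTs on the windows or by direct summation.

*Representation of the iterates.* Between refreshes, (4.3) has the form
$$
\binom{z_{t+1}}{y_{t+1}}=\mathsf M\binom{z_t}{y_t}+\mathsf a\,\tilde u+\mathsf c\,P\nabla h(\tilde u)+\mathsf c\,\Psi\Psi^*\delta_t ,
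$$
where $\mathsf M\in\mathbb R^{2\times2}$ and $\mathsf a,\mathsf c\in\mathbb R^2$ are fixed. At initialization and at each refresh, store the three images $z$, $y=\tilde u$ and $P\nabla h(\tilde u)$.

Afterwards, each of $z_t,y_t$ is a scalar combination of these three images plus $\Psi$ times a coefficient vector. The scalars are updated in $O(1)$ operations. The pair of coefficients belonging to column $i$ starts at zero and obeys
$$
\zeta_{t+1,i}=\mathsf M\zeta_{t,i}+\mathsf c\,(\Psi^*\delta_t)_i .
$$
Store each pair with the time of its last update, and tabulate one new power of $\mathsf M$ per step. A pair that receives no input then needs no work. It can be brought up to date in $O(1)$ operations when it is next used.

A refresh forms the iterates in full and resets this representation. It costs $CN\ell$ and occurs with probability $\rho$.

*Work in an ordinary step.* Listing $S_t$ costs $O(mp)$ per tile in expectation, hence $C\rho N$ in total. Computing $\delta_t$ requires $u_t$ only on $S_t+\Sigma$, and $\delta_t$ is supported there. It therefore suffices to apply the rows of $\Psi$ indexed by $S_t+\Sigma$, and their adjoint.

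For (3.5), each row has $O(\ell)$ nonzero entries. The expected cost is $C\rho N\ell$.

For (3.3), the coordinate columns cost $C\rho N$ in expectation. Consider the Fourier columns of one window. The points of $S_t+\Sigma$ in that window come from at most sixteen tiles. A translate of a slab is a slab, so one tile and one offset in $\Sigma$ contribute a subset of a slab in the coordinates of the window. Thus $O(1)$ applications of Lemma 4.2 suffice. A slab with $a=0$ has probability $p^{-2}$ and is handled by a full FFT, at expected cost $O(\log p)$.

By Proposition 3.1 and (4.1), $|\Omega|+mp\le C\ell\rho p^2$. Summing over at most $N/b^2$ windows gives $C\rho N\ell^3$. □

### 4.3 Relation to other algorithms

Without sampling, and with $P=A^{-1}$, the method uses the same two operations as [2]: the map $I-\operatorname{prox}$ and the inversion of $A$. Its iteration bound is then of order $\sqrt{L\|P\|}$, or $\varepsilon^{-1}$, up to a logarithm.

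Sampling alone does not improve this bound, because $P=I$ gives only $\mu=\varepsilon$. Sampling with $P=A^{-1}$ saves proximity evaluations, but a direct implementation needs a full FFT at every step. The preconditioners of Section 3 keep the saving and avoid that FFT. The number of steps is still at least of order $1/\varepsilon$; the gain comes from their low cost.

Scheme (4.3) is a preconditioned form of Allen-Zhu's Katyusha method [15], in the loopless version of [16, 17]. Preconditioning a variance-reduced method to improve an averaged condition number appears in [21]. Implicit storage of accelerated iterates appears in [22]. The use of pairwise independent, arithmetically structured samples for fast partial Fourier sums comes from sparse Fourier algorithms [23].

## 5 Convergence analysis

Write $\|g\|_P^2=\langle g,Pg\rangle$ and $\|u\|_*^2=\langle u,P^{-1}u\rangle$. By (3.1) and Lemma 3.2,
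$$
\frac\mu2\|v-u\|_*^2\le D_h(v,u)\le\frac{\sigma LM}2\|v-u\|_*^2.\tag{5.1}
$$
Let $\mathbb E_t$ denote expectation conditional on all choices made before step $t$. The next lemma shows that the sampling error depends only on the diagonal of $P$.

**Lemma 5.1.** *The error $\eta_t=g_t-\nabla h(u_t)$ satisfies $\mathbb E_t\eta_t=0$ and*
$$
\mathbb E_t\|\eta_t\|_P^2\le\frac{2\sigma L\Lambda}\rho\,D_h(\tilde u_t,u_t).
$$

*Proof.* Let $d_x=\nabla h_x(u_t)-\nabla h_x(\tilde u_t)$. Then $\eta_t=\sum_x(\rho^{-1}\mathbf 1_{x\in S_t}-1)d_x$. By Lemma 4.1, its mean is zero and
$$
\mathbb E_t\|\eta_t\|_P^2=(\rho^{-1}-1)\sum_x\|d_x\|_P^2 .
$$
Since $P\succeq0$, all its entries have modulus at most $\Lambda$. Each $d_x$ has at most $\sigma$ nonzero entries, so $\|d_x\|_P^2\le\sigma\Lambda\|d_x\|^2$. Since $h_x$ is convex with $L$-Lipschitz gradient, $\|d_x\|^2\le2LD_{h_x}(\tilde u_t,u_t)$. Sum over $x$. □

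The following estimate uses the argument of [15–17]. We include the proof because the separate roles of $M$ and $\Lambda$ are essential.

**Proposition 5.1.** *With the parameters (4.2), $\mathbb E\,e(\tilde u_t)\le4(1-\tau/3)^te(0)$ for $0\le t\le T$. In particular, $\tilde u_T$ is an $\varepsilon$-solution.*

*Proof.* Drop the index $t$, and mark the next iterates by $+$. The point $z^+$ minimizes
$$
v\mapsto\tau\langle g,v\rangle+\frac{\tau\mu}2\|v-u\|_*^2+\frac\mu2\|v-z\|_*^2 .
$$
Comparing it with $u_\varepsilon$ gives
$$
\tau\langle g,z^+-u_\varepsilon\rangle\le\frac{\tau\mu}2\|u_\varepsilon-u\|_*^2+\frac\mu2\|z-u_\varepsilon\|_*^2-\frac{\mu(1+\tau)}2\|z^+-u_\varepsilon\|_*^2-\frac\mu2\|z^+-z\|_*^2.\tag{5.2}
$$
By (5.1), the bound $\sigma LM\tau^2\le\mu/2$, and Young's inequality,
$$
\begin{aligned}
h(y^+)&\le h(u)+\tau\langle g-\eta,z^+-z\rangle+\frac\mu4\|z^+-z\|_*^2\\
&\le h(u)+\tau\langle g,z^+-z\rangle+\frac\mu2\|z^+-z\|_*^2+\frac{\tau^2}\mu\|\eta\|_P^2 .
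\end{aligned}\tag{5.3}
$$
Lemma 5.1 and (4.2) give $\frac{\tau^2}\mu\mathbb E_t\|\eta\|_P^2\le\rho D_h(\tilde u,u)$. Also,
$$
\tau(u_\varepsilon-z)=\tau(u_\varepsilon-u)+\rho(\tilde u-u)+(1-\tau-\rho)(y-u).
$$
The three weights are nonnegative, because $\tau\le\rho\le1/2$. Convexity and (5.1) therefore give
$$
\begin{aligned}
&h(u)+\tau\langle\nabla h(u),u_\varepsilon-z\rangle+\frac{\tau\mu}2\|u_\varepsilon-u\|_*^2+\rho D_h(\tilde u,u)\\
&\qquad\le\tau h(u_\varepsilon)+\rho h(\tilde u)+(1-\tau-\rho)h(y).
\end{aligned}
$$
Combining this with (5.2), (5.3) and $\mathbb E_tg=\nabla h(u)$, we obtain
$$
\mathbb E_t\Big[e(y^+)+\frac{\mu(1+\tau)}2\|z^+-u_\varepsilon\|_*^2\Big]\le(1-\tau-\rho)e(y)+\rho\,e(\tilde u)+\frac\mu2\|z-u_\varepsilon\|_*^2.\tag{5.4}
$$

Put $c_1=1-\rho-\tau/2\in(0,1)$ and $c_2=1+\tau/(2\rho)\in(1,3/2]$, so that $c_1+\rho c_2=1$. Define
$$
V=c_1e(y)+c_2e(\tilde u)+\frac{\mu(1+\tau)}2\|z-u_\varepsilon\|_*^2 .
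$$
The refresh rule gives $\mathbb E_te(\tilde u^+)=(1-\rho)e(\tilde u)+\rho\,\mathbb E_te(y^+)$. Hence (5.4) implies
$$
\mathbb E_tV^+\le\Big(c_1-\frac\tau2\Big)e(y)+\Big(c_2-\frac\tau2\Big)e(\tilde u)+\frac\mu2\|z-u_\varepsilon\|_*^2\le\Big(1-\frac\tau3\Big)V .
$$
By (5.1), $\frac\mu2\|u_\varepsilon\|_*^2\le e(0)$, so $V_0\le4e(0)$. Since $e(\tilde u)\le V$, the estimate follows. Finally, $4(1-\tau/3)^T\le4e^{-\ell}=\varepsilon$, and Lemma 3.1 applies. □

We can now prove the main results. Both concern model (2.1) under the assumptions of Section 2.

**Theorem 5.1.** *Suppose the kernel satisfies* (A$_\theta$)*. For every $n$, every $f$ and every $0<\varepsilon\le1/4$, an $\varepsilon$-solution can be computed with an expected number of operations at most*
$$
C\,(N+\varepsilon^{-1})\,\varepsilon^{-1+\theta/4}\ln^5(4/\varepsilon).
$$

**Theorem 5.2.** *Suppose the kernel satisfies* (B)*. For every $n$, every $f$ and every $0<\varepsilon\le1/4$, an $\varepsilon$-solution can be computed with an expected number of operations at most*
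$$
C\,(N+\varepsilon^{-1})\,\varepsilon^{-1/2}\ln^3(4/\varepsilon).
$$

*Proof of both theorems.* First let $n\ge8b$. Proposition 5.1 gives the accuracy. Since $L,M\le C/\varepsilon$, formula (4.2) gives
$$
\rho T\le C\ell\Big[1+\mu^{-1/2}\Big(\frac\rho\varepsilon+\sqrt{\frac\Lambda\varepsilon}\Big)\Big].
$$
Under (A$_\theta$), Proposition 3.1 and (4.1) yield $\rho T\le C\ell^{3/2}\varepsilon^{-1+\theta/4}$. By Proposition 4.1, each step costs $C\rho N\ell^3$ in expectation. This gives the first bound.

Under (B), Proposition 3.2 and (4.1) yield $\rho T\le C\ell^2\varepsilon^{-1/2}$. Each step costs $C\rho N\ell$ in expectation. This gives the second bound.

If $n<8b$, let $j=\lceil8b/n\rceil$, and repeat $f$ and the functions $\varphi_x$ periodically on $\mathbb Z_{jn}^2$. The larger problem has $O(1/\varepsilon)$ pixels. Solve it, and average the output over the $j^2$ translations by multiples of $n$. By convexity, this does not increase the objective. For $n$-periodic images, every term of (2.2) on the larger grid is $j^2$ times its value on $\Gamma$. The average is therefore an $\varepsilon$-solution of the original problem. □

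## 6 Examples of blur kernels

**Proposition 6.1.**

(i) *A nonzero kernel whose support fits in a $(d+1)\times(d+1)$ square, $d\ge1$, satisfies* (A$_{1/d}$).

(ii) *If $\hat k(\xi)=\hat k_1(\xi_1)\hat k_2(\xi_2)$ and all real zeros of both factors are simple, then* (A$_1$) *holds. This includes every uniform blur on a rectangle with sides parallel to the axes.*

(iii) *Lebesgue almost every kernel on $\Sigma$ with $k(-y)=k(y)$ satisfies* (A$_1$).

(iv) *Lebesgue almost every kernel in $\mathbb R^\Sigma$ satisfies* (B).

*Proof.* Suppose a function $a(\xi_1)$ satisfies, for all $t>0$ and almost every $\xi_1$,
$$
|\{|a|\le t\}|\le Ct^\theta,\qquad|\{\xi_2:|\hat k(\xi_1,\xi_2)|\le t\}|\le C\min\{1,(t/|a(\xi_1)|)^\theta\}.\tag{6.1}
$$
Fubini's theorem and the layer-cake formula then give, for $t\le1$,
$$
|\{|\hat k|\le t\}|\le C\int_0^1\min\{1,t^\theta/s\}\,ds\le Ct^\theta\ln(e/t).
$$

(i) Consider a monic polynomial of degree at most $d$. If its modulus at a point is at most $t<1$, that point lies within $t^{1/d}$ of a root. Its sublevel set on the unit circle thus has measure at most $Ct^{1/d}$.

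Up to a unimodular factor, $\hat k$ is a polynomial of degree at most $d$ in each of $e^{i\xi_1}$ and $e^{i\xi_2}$. Let $a$ be its leading coefficient in the second variable. Applying the preceding observation in each variable gives (6.1) with $\theta=1/d$.

(ii) Here (6.1) holds with $a=\hat k_1$ and $\theta=1$. The factors of a uniform blur are, up to constants and shifts, the polynomials $1+X+\dots+X^d$. Their roots are simple.

(iii) The function $\hat k-k(0)$ is real and does not depend on $k(0)$. By Sard's theorem, $-k(0)$ is a regular value of it for almost every $k(0)$. In that case $\nabla\hat k\ne0$ on the zero set of $\hat k$. Compactness and the implicit function theorem give $|\{|\hat k|\le t\}|\le Ct$. Fubini's theorem completes the argument.

(iv) For almost every $k$, the function $\hat k$ is nonzero at the four points of $\{0,\pi\}^2$. At every other $\xi$, the numbers $1,e^{-i\xi_1},e^{-i\xi_2}$ span $\mathbb C$ over $\mathbb R$. Thus $(k,\xi)\mapsto\hat k(\xi)$ is a submersion there.

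By the parametric transversality theorem [24], zero is a regular value of $\hat k:\mathbb T^2\to\mathbb R^2$ for almost every $k$. The zeros are then finite in number, and $|\hat k(\xi)|\ge c\operatorname{dist}(\xi,z)$ near each zero $z$. The zero set is symmetric because $k$ is real. Compactness gives (B), with $Z=\{0\}$ if there are no zeros. □

Part (iv) goes beyond invertible blurs. The symbol $\frac13(1+e^{-i\xi_1}+e^{-i\xi_2})$ has nondegenerate zeros at $\pm(2\pi/3,-2\pi/3)$. These persist under every small perturbation of the kernel.

Table 1 combines Proposition 6.1 with the two theorems.

*Table 1: Expected operations per pixel for $N\ge1/\varepsilon$, up to powers of $\log(1/\varepsilon)$ and constants depending on the kernel and regularizer.*

| Kernel | Standard bound when $\hat k$ has zeros | This paper |
|---|---|---|
| Any nonzero $(d+1)\times(d+1)$ kernel | $\varepsilon^{-1}$ | $\varepsilon^{-1+1/(4d)}$ |
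| Uniform, including horizontal or vertical motion | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ |
| Almost every centrally symmetric kernel | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ |
| Almost every kernel | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |

## 7 Conclusions

For periodic images and any fixed, nonzero, finitely supported blur, an $\varepsilon$-solution of the TV model or the combined TV and wavelet model can be computed with a smaller exponent than that of the standard bound $N/\varepsilon$, provided $N\ge1/\varepsilon$. For almost every such blur, the expected cost matches the first-order bound for denoising up to logarithms. The quadratic term used in [2] makes $A^{-1}$ large only near the zeros of the transfer function, and structured sampling turns this into a saving in arithmetic.

These are asymptotic results in exact arithmetic. We report no numerical experiments and do not analyze rounding errors. The constants can be very large when $\hat k$ is small on most frequencies, as it is for wide truncated Gaussians. We do not claim that the exponents are optimal. In particular, it remains open whether $\varepsilon^{-1/2}$ is attainable for isotropic TV with a uniform blur.
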